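# Global stability in small and arbitrary dynamics in large Poisson lowest unique bid auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lowest unique bid auction is won by the smallest number chosen by exactly one player. Real bidders find the equilibrium in auctions with up to about 200 players and miss it in much larger ones. We prove that the equilibrium itself changes character with size. We take a Poisson number of players of mean $\lambda$, neglect bids against the item value, and let a finite repertoire of mixed strategies compete under replicator dynamics. For $\lambda\le200$, every repertoire that can mix to the equilibrium converges to it from every interior initial state. For $\lambda\ge10^4$ the equilibrium can be invaded. At each such size, suitable repertoires reproduce any smooth diffeomorphism of any compact manifold, to any $C^1$ accuracy, as their long-run return map. These repertoires can contain the equilibrium strategy and any finite set of pure bids.

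---

A Nash equilibrium describes a population only if adaptation leads there. When a large population misses its equilibrium, two explanations suggest themselves. Adaptation may be on its way, but slow. Or the equilibrium may have lost the stability that it has in a small population, so that waiting need not help.

Lowest unique bid auctions pose this alternative sharply. With a Poisson number of players [1] their equilibrium is known explicitly [2,3]. Pigolotti *et al.* [3] found that it fits online auctions with fewer than about 200 players, and fails for auctions with thousands. They also observed in simulations that replicator dynamics slows down with size, and asked whether a large population can adapt at all. Later work has modelled the discrepancy by player turnover [4], and has derived a replicator equation from imitation of the winner [5]. In these replicator equations the competing units are single numbers. To our knowledge, no change in the stability of the equilibrium with size has been identified.

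In this Letter, we let the competing units be ways of bidding, that is, mixed strategies. This is the classical setting of evolutionary stability [6–8]. We prove that the auction has two regimes. In small auctions, adaptation succeeds whenever the available strategies can mix to the equilibrium. In large auctions, it can cycle, be chaotic, or follow any other prescribed smooth return map.

Let the number of players be Poisson with mean $\lambda$, and let the population bid $k=1,2,\dots$ with probability $p_k$. Write $f_k=\lambda p_k$. A bid on $k$ wins with probability

$$c_k=e^{-f_k}S_k,\qquad S_k=\prod_{j<k}(1-f_je^{-f_j}).\tag{1}$$

As in [3], the item value $V$ is taken to be infinite, so that $c_k$ is the payoff. The equilibrium is $p_k^*=\ell_k/\lambda$, where

$$\ell_k=\ln R_k,\qquad R_1=1+\lambda,\qquad R_{k+1}=R_k-\ell_k .\tag{2}$$

Against it, every bid wins with probability $1/(1+\lambda)$.

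A *repertoire* is a finite list of bid distributions $\mathbf q^i$. Their shares $x_i$ evolve according to

$$\dot x_i=x_i\,(\mathbf q^i-\mathbf p)\cdot\mathbf c(\mathbf p),\qquad \mathbf p=\sum_ix_i\mathbf q^i .\tag{3}$$

Our first result covers the range in which theory and data agree in [3]. All proofs are in the *Supplementary material*.

**Theorem 1.** *Let $\lambda\le200$. Then*

$$(\mathbf p^*-\mathbf p)\cdot\mathbf c(\mathbf p)>0\qquad\text{for every distribution }\mathbf p\ne\mathbf p^*.\tag{4}$$

*Consequently, if $\mathbf p^*$ lies in the convex hull of the repertoire and all $x_i(0)>0$, then $\mathbf p(t)\to\mathbf p^*$.*

We now turn to larger auctions. Define $a(f)=(f-1)/(e^f-f)$, $a_k=a(\ell_k)$, and

$$B(\mathbf u,\mathbf w)=-\sum_ku_kw_k+\sum_{j<k}u_k\,a_jw_j .\tag{5}$$

For vectors $\mathbf u,\mathbf w$ of zero sum, expanding (1) gives

$$(1+\lambda)\,\mathbf u\cdot\mathbf c(\mathbf p^*+\mathbf w/\lambda)=B(\mathbf u,\mathbf w)+O(\|\mathbf u\|_1\|\mathbf w\|_1^2).\tag{6}$$

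We call the equilibrium *invadable* if $B(\mathbf u,\mathbf u)>0$ for some finitely supported $\mathbf u$ of zero sum. For small $\epsilon$, the mutant $\mathbf p^*+\epsilon\mathbf u$ then earns more than $\mathbf p^*$ at every positive share. It therefore replaces $\mathbf p^*$ entirely, however rare it is at first.

If instead $B$ is negative definite on summable vectors of zero sum, then (4) holds near $\mathbf p^*$ within any given repertoire. Populations starting close enough to a composition with mean $\mathbf p^*$ then have $\mathbf p(t)\to\mathbf p^*$.

**Theorem 2.** *The equilibrium is invadable for every $\lambda\ge10^4$. For all but finitely many $\lambda>0$, either it is invadable or $B$ is negative definite on summable vectors of zero sum.*

A heuristic explains the role of size. In terms of the tail sums $U_k=\sum_{j\ge k}u_j$,

$$-B(\mathbf u,\mathbf u)=\sum_k\Big(1+\frac{a_k}2\Big)(U_k-U_{k+1})^2-\frac12\sum_k(a_{k+1}-a_k)U_{k+1}^2 .$$

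At a distance $y$ below the cutoff of $\mathbf p^*$ one has $a_k\approx1/y$. The expression is then the energy of a quantum particle in the potential $-1/(2y^2)$. The coupling $1/2$ exceeds Hardy's critical value $1/4$, so a bound state appears once the support is long enough. An uncontrolled continuum approximation puts the onset near $\lambda=4\times10^3$.

A single unstable direction turns out to be enough for dynamics of any dimension. Let $g$ be a smooth diffeomorphism of a compact manifold $\mathcal M$ without boundary, and let $\mathcal U$ be an open $C^1$ neighborhood of $g$. We say that a repertoire *reproduces $g$ within $\mathcal U$* if, for a nonempty open set of initial compositions, the solution of (3) approaches a compact invariant $C^1$ manifold with these properties:

* all shares are positive on it, and $\mathbf x\mapsto\mathbf p$ embeds it in the space of bid distributions;
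* the flow on it has a global cross-section diffeomorphic to $\mathcal M$, with return map in $\mathcal U$.

The manifold may depend on the initial composition, because (3) has conserved quantities.

**Theorem 3.** *Suppose that the equilibrium is invadable, as it is for every $\lambda\ge10^4$. For any $g$, $\mathcal U$, integer $K$ and $\epsilon>0$, some repertoire containing $\mathbf p^*$ and the pure bids $1,\dots,K$ reproduces $g$ within $\mathcal U$. On the invariant manifolds, $\|\mathbf p-\mathbf p^*\|_1<\epsilon$.*

If $\mathcal M$ is a point, the bid distribution cycles forever. If $g$ is a hyperbolic automorphism of a torus, structural stability makes the motion chaotic. The equilibrium strategy remains in the population throughout, and never takes over.

Universality theorems in population dynamics go back to Smale [9]. The closest ones concern Lotka–Volterra systems [10], replicator dynamics over finite times [11], and autobidding markets [12]. There the interactions are designed to fit the target dynamics. In Theorem 3 the game is given, and one auction of one size accommodates every target.

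The proof of Theorem 3 uses bids far beyond the cutoff, so its oscillations can be minute. In sufficiently large auctions they can be made macroscopic. Let $w_k=f_kc_k$ be the probability that $k$ is the winning number, and let $w_k^*=\ell_k/(1+\lambda)$.

**Theorem 4.** *For any $g$ and $\mathcal U$ there are $C,\delta_0>0$ with the following property. For every $\lambda\ge C$, some repertoire of at most $C$ strategies, including $\mathbf p^*$, reproduces $g$ within $\mathcal U$, and $\sum_k|w_k-w_k^*|\ge\delta_0$ everywhere on the invariant manifolds. The same repertoire works with exactly $N=\lambda$ players (for integer $\lambda$), and with payoffs $(V-k)c_k$ whenever $V\ge C\lambda/\ln\lambda$.*

In the last two variants $\mathbf p^*$ still denotes the distribution (2). Unlike Theorem 3, this statement does not include the pure bids in the repertoire.

Summarizing, population size alone turns the equilibrium from a global attractor into a state near which arbitrary dynamics can occur. The laboratory games of [2], with about 27 players, lie in the first regime. The Swedish lottery of [2], with about 54,000, lies in the second. We have not located the transition rigorously between $200$ and $10^4$. Our repertoires are constructed rather than fitted to data, and we do not claim that the dynamics on pure bids alone fails to converge. What the theorems show is that, in a large auction, convergence depends on which ways of bidding the population carries.

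---

# Supplementary material

We write $T_k=R_k-1=\sum_{j\ge k}\ell_j$. Since $T_{k+1}\le T_k^2/2$, this sequence eventually decays faster than exponentially. In Sections I and II we often drop the index $k$ and mark the index $k+1$ by a prime.

## I. Global stability of small auctions

We show that a failure of (4) would give a nontrivial solution of an extremal problem. The optimality conditions preserve a cone, which excludes such a solution.

*The extremal problem.* For summable $\mathbf f\ge0$ and $r\ge0$, set

$$Q=S_\infty e^{-r},\qquad W=\sum_k\ell_kc_k+Q,\qquad \mathsf m=r+\sum_kf_k .$$

The variable $r$ accounts for mass escaping to infinity. Since $\sum_kf_kc_k=1-S_\infty$, we have $W-1=\lambda(\mathbf p^*-\mathbf p)\cdot\mathbf c$ when $r=0$ and $\mathsf m=\lambda$. To prove (4), it suffices to show that the set $\mathcal C=\{W\le1,\ \mathsf m\le\lambda\}$ consists of the single point $\mathbf f=\boldsymbol\ell$, $r=0$.

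Use the coordinates $(\mathbf f,\mathsf m)$ with the product topology. The sum in $W$ is continuous. The term $Q=e^{-\mathsf m}\prod_k(e^{f_k}-f_k)$ is lower semicontinuous, because all factors of the product are at least 1. So $\mathcal C$ is compact. We show that every minimizer of $\mathsf m$ on $\mathcal C$ equals $(\boldsymbol\ell,0)$. The minimum is then $\lambda$, so every point of $\mathcal C$ is a minimizer.

At a minimizer $\mathsf m>0$, because $W=1+\lambda$ at zero mass. Also $W=1$, and no transfer of mass between coordinates lowers $W$; otherwise we could scale the mass down. Hence there is $\mu>0$ such that, with

$$\gamma_k=c_k/\mu,\qquad A_k=\sum_{j\ge k}\ell_j\gamma_j+Q/\mu,$$

we have

$$\ell_k\gamma_k-a(f_k)A_{k+1}\le1,\qquad Q\le\mu .\tag{7}$$

Equality holds in the first relation if $f_k>0$, and in the second if $r>0$. Define

$$Y_k=A_k-R_k,\qquad D_k=A_k-S_k/\mu .$$

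The condition $W=1$ reads $D_1=0$.

*A linear form of the optimality conditions.* Fix $k$ and write $a=a(f)$, $v=\ell-f$ and $m=e^f-f$. Let $\rho$ be the divided difference of $e^x-x$ between $f$ and $\ell$ (the derivative if $f=\ell$), and let $\chi=a\rho-1$. Then

$$R'-m=v\rho,\qquad v\chi=1+aR'-\ell,\qquad \rho\ge T'/\ell,\qquad a\ge-1 .$$

We also have $m\gamma=A'-D'$, $Y-Y'=\ell(\gamma-1)$ and $D-D'=v\gamma$.

Suppose that $f>0$, so that $\ell\gamma=1+aA'$. Multiplying by $m$ gives

$$m=(1+v)A'-\ell D',\qquad\text{equivalently}\qquad v(R'+\rho)=\ell D'-(1+v)Y'.\tag{8}$$

Moreover $Y-Y'=aY'+v\chi$ and $\ell(D-D')=v(1+aR')+avY'$. Multiplying these by $R'+\rho$ and using (8), we obtain

$$\begin{aligned}(R'+\rho)\,Y&=(R+\rho)\,Y'+\ell\chi D',\\ (R'+\rho)\,D&=(R'+\rho+1+aR')\,D'-Y'.\end{aligned}\tag{9}$$

**Lemma 1.** *Let $\lambda\le200$ and $s=\pm1$. At a minimizer, if*

$$sD>0,\qquad sY\le\frac T{23}\,sD\tag{10}$$

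*holds at index $k+1$, and $f_k>0$, then it holds at index $k$.*

*Proof.* Since $a\ge-1$ and $\rho\ge T'/23$, the second line of (9) gives $sD>0$. Put $\tau=T/(23\ell)$, which increases with $\ell$ and lies in $[1/23,\,1.64]$. From (9) and the hypothesis,

$$(R'+\rho)\,s\Big(\frac{T}{23}D-Y\Big)\ \ge\ \frac{\ell}{23}\Big[24(1+\tau)-(23a-1)(\rho-\tau R')\Big]\,sD'.$$

It is therefore enough to prove

$$(23a-1)\,\Xi\le24,\qquad \Xi=\frac{\rho-\tau R'}{1+\tau}.\tag{11}$$

Put $z=e^f$. The logarithmic mean lies between the geometric and arithmetic means, so

$$\sqrt{Rz}-1\le\rho\le\frac{R+z}2-1 .$$

Also $(23a-1)m=24f-23-e^f$. This concave function is positive on $[1.1,4]$ and negative for $f\ge5$. There are thus three cases.

*(a) $23a\ge1$.* We first claim that $R/2-1-\tau R'\le3.5(1+\tau)$. This is equivalent to

$$\ell\,(12.5R-104.5)\le(R-1)(R+3.5).$$

When the left side is positive, insert $\ell\le2+R/20$. What remains is $0.375R^2-17.275R+205.5\ge0$, which holds because the discriminant is negative.

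For $\ell\ge1$ we have $\tau>0.07$, so $\Xi\le0.47z+3.5$. For $\ell<1$ the same bound follows from $\Xi\le23z/48+0.36$ and $z<e^5$. With this bound, (11) reduces to

$$\varphi(z)=0.47z^2+38.31z+80.5-(11.28z+108)\ln z\ \ge0 .$$

The second derivative of $\varphi$ is $0.94-11.28/z+108/z^2>0.64$. At $z=11$ the value of $\varphi$ exceeds $2.27$, and its slope lies between $0$ and $0.51$. Hence $\varphi\ge2.27-0.51^2/1.28>0$.

*(b) $23a<1$ and $f>4$.* We may assume $\Xi<0$. Since $-\Xi$ increases with $\tau$,

$$-\Xi\le\frac{1.64\,(R-\ln R)+1-\sqrt{Rz}}{2.64}.$$

The right side is convex in $R$ and negative at $R=1$. Being positive at the given $R$, it is at most its value at $R=201$. This gives $-\Xi\le122-5.37e^{f/2}$.

Put $t=f-5.2>-1.2$. The functions $e^{f/2}$ and $(f-1)e^{-f}\le a$ are convex for $f>4$. Their tangents at $5.2$ give $t<1.38$ and

$$-\Xi\le36.15\,(1.38-t),\qquad 1-23a\le0.406\,(t+1.16).$$

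The product is at most $36.15\times0.406\times1.27^2<23.7$.

*(c) $23a<1$ and $f<1.1$.* If $v\tau\le1$, then $\tau R'-\rho=\tau m-(1-v\tau)\rho\le\tau m$. Therefore

$$(1-23a)(\tau R'-\rho)\le(e^f+23-24f)\,\tau\le24\tau,$$

and (11) holds.

If $v\tau>1$ we argue directly. Here $T>23$, $\ell>3$, $R'>20$, $v>1.9$ and $m<2$. For $s=1$, equation (8) gives $vY-\ell D=m-A'-vR<0$. Hence $Y<\ell D/v<TD/23$, as required. For $s=-1$, equation (8) gives $A'<2$ and $|D'|<1$. Then $-Y'>18>T'|D'|/23$, contrary to the hypothesis. ∎

*Starting the induction.* Note that when $f_k=0$, condition (7) reads $A_k\le1$. We distinguish three possibilities.

Suppose $Q<\mu$. Then $r=0$, and the left side of the first relation in (7) tends to $Q/\mu<1$. So $f_k=0$ for large $k$. For these $k$ we have $Y_k<0$ and $D_k=\sum_{j\ge k}\ell_j\gamma_j>0$, which is (10) with $s=1$. Steps with $f_k>0$ preserve (10) by Lemma 1. Steps with $f_k=0$ preserve it because they have $Y<0$ and $D>D'$. Thus $D_1>0$, a contradiction.

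Suppose $Q=\mu$ and $r>0$. Then all $A_k>1$, so all $f_k>0$. Moreover $\gamma_k\to e^r$ and $D_k\to1-e^r<0$. For large $k$ we get $Y_k=\sum_{j\ge k}\ell_j(\gamma_j-1)>0$, which gives (10) with $s=-1$. Thus $D_1<0$, again a contradiction.

Hence $Q=\mu$ and $r=0$. Again all $f_k>0$, and now $Y_k,D_k\to0$. Put $M_k=\sup_{j\ge k}(|Y_j|+|D_j|)$. In (9), $\chi$ is bounded and $1+aR'=\ell+v\chi=O(\ell+f)$. Summing (9) gives, for $j\ge k$,

$$|Y_j|\le CT_jM_k,\qquad |D_j|\le CM_k\sum_{i\ge k}(\ell_i+f_i+T_i).$$

So $M_k=0$ for large $k$. By (9) all $Y_k$ and $D_k$ vanish, and by (8) $\mathbf f=\boldsymbol\ell$. This proves (4).

*Convergence.* We use the standard entropy argument [8]. If $\mathbf p^*=\sum_ix_i^*\mathbf q^i$, then

$$\frac d{dt}\sum_ix_i^*\ln\frac{x_i^*}{x_i}=-(\mathbf p^*-\mathbf p)\cdot\mathbf c(\mathbf p).$$

The relative entropy is nonnegative, so the right side is integrable in time. It is also uniformly continuous, and hence tends to zero. By (4) and compactness of the convex hull, $\mathbf p(t)\to\mathbf p^*$. This proves Theorem 1. On a small sublevel set of the entropy, the same argument gives the local convergence mentioned before Theorem 2. ∎

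## II. Loss of stability

Throughout this section we assume that the equilibrium is not invadable. Write

$$E(\mathbf u)=-B(\mathbf u,\mathbf u)=\sum_k(u_k^2-a_ku_kU_{k+1}).$$

Let $\kappa_k$ be the infimum of $E$ over finitely supported vectors on $\{k,k+1,\dots\}$ with sum 1. Prefixing the entry $-1$ to such a vector gives a vector of zero sum. Hence

$$d_k:=1+a_k+\kappa_{k+1}\ge0\qquad(k\ge1),$$

and $\kappa_k$ is finite for $k\ge2$.

Separating the first entry gives $\kappa_k=\inf_U[1-(2+a_k)U+d_kU^2]$. For $k\ge2$, finiteness forces $d_k>0$ and $\kappa_k=1-(2+a_k)^2/(4d_k)$. Substituting $\kappa=(1-\theta)/(2R)$, we find for $k\ge2$

$$\theta'<2R-1,\qquad \theta=\Phi_R(\theta'):=\frac{(2R-1)\theta'+P}{2R-1-\theta'},\qquad P=\frac{R(\ell-1)^2}{R'}-1 .\tag{12}$$

The vector defined by $U_k=1$ and $u_j=U_j/R_j$ for $j\ge k$ satisfies

$$u_j^2-a_ju_jU_{j+1}=\frac{U_j^2}{R_j}-\frac{U_{j+1}^2}{R_{j+1}}.$$

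Truncating it shows that $\kappa_k\le1/R_k$, that is, $\theta_k\ge-1$.

*Large auctions.* Let $\lambda\ge10^4$, so that $\ell_2>9$. Let $j$ be the last index with $\ell_j\ge2$. By (2), $\ell_j<2.3$.

For $2\le k<j$ we have $0<P\le2R-1$. By the addition formula for the tangent, (12) says that the flow of $\dot\Theta=\Theta^2+P$ takes $\theta'$ to $\theta$, without blowing up, in the time

$$\frac1{\sqrt P}\arctan\frac{\sqrt P}{2R-1}\ \ge\ \frac1{2R}.$$

Here we used $\arctan x\ge x/(1+x^2)$. Map this time interval linearly onto $[\ell',\ell]$, whose length is at most $\ell/R'$. We obtain a continuous, piecewise smooth function $\Theta(t)$ on $[\ell_j,9]$ with

$$\frac{d\Theta}{dt}\ge\frac{R'}{2R\ell}(\Theta^2+P)\ge\frac{R'}{2R\ell}\Theta^2+\frac{t-2}2 .$$

It follows that $\Theta(5)\ge-1+(9-0.09)/4>1.22$.

For $t\ge5$ we have $\ell/R'<0.035$, and hence $2R\ell/R'\le2.1\,t$. Put $Z=(9-t)/4$. Integrating the derivative of $Z^2\Theta$ over $[5,9]$ and completing the square gives

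$$0\ \ge\ \Theta(5)+\int_5^9\Big(\frac{t-2}2Z^2-\frac{2.1\,t}{16}\Big)dt\ >\ 1.22+\frac83-3.675\ >\ 0 .$$

This contradiction proves the first claim of Theorem 2.

*The alternative.* For general $\lambda$ we first bound $\theta_k$ at large $k$. Spreading unit mass thinly over distant numbers gives $\kappa_k\le1/2$. If $\ell\le1$, then $P\le0$ and so $\Phi_R(0)\le0$. This means that

$$u^2-a_kuU'+\frac{U'^2}{2R'}\ge\frac{(u+U')^2}{2R}.$$

Summing gives $\kappa_k\ge1/(2R_k)$. Thus $|\theta_k|\le T_k$ for large $k$.

For summable $\mathbf u$ of zero sum, completing the squares now gives

$$E=d_1U_2^2+\sum_{k\ge2}d_k\Big(U_{k+1}-\frac{2+a_k}{2d_k}U_k\Big)^2 .$$

So $B$ is negative definite unless $d_1=0$, that is, unless $\theta_2=2R_1-1$.

It remains to see that this happens for finitely many $\lambda$. For complex $(R,\theta)$ near $(1,0)$, the map $\Phi_R$ is 2-Lipschitz and $\Phi_R(0)=O(|R-1|)$. The iterates of $R\mapsto R-\ln R$ approach 1 faster than exponentially. Hence the compositions $\Phi_R\circ\Phi_{R'}\circ\cdots$, evaluated at 0, converge uniformly near $R=1$ to an analytic function $\bar\theta(R)$.

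The relation $\bar\theta(R)=\Phi_R(\bar\theta(R-\ln R))$ continues $\bar\theta$ meromorphically to a neighborhood of $[1,10^4+1]$. By (12) and the bound on $\theta_k$ at large $k$, we have $\theta_k=\bar\theta(R_k)$ for all $k\ge2$. The equation $\bar\theta(R-\ln R)=2R-1$ fails at $R=1$, so it has finitely many solutions in this interval. ∎

## III. A model flow

A compact invariant $C^1$ manifold without boundary is *normally attracting* if there are $0\le b<b'$ with the following two properties. The linearized flow contracts the normal bundle by $O(e^{-b't})$, and the reversed flow expands tangent vectors by at most $O(e^{bt})$.

We use the persistence theorem [13,14]. It states that every vector field sufficiently $C^1$-close to the given one near such a manifold has a $C^1$-close normally attracting invariant manifold, which attracts a fixed neighborhood.

Fix $g$ and $\mathcal U$. We say that a vector field *carries $g$* if it has a normally attracting manifold with a global cross-section diffeomorphic to $\mathcal M$ and return map in $\mathcal U$. By persistence, this property is $C^1$-open. It also passes from an invariant submanifold to the ambient space if the transverse contraction is strong enough, since the linearized flow is then block triangular.

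**Lemma 2.** *There is an integer $n$ such that the following holds for every $\nu>1$ and all small $\delta>0$. Let*

$$M=M_0\oplus(J-\delta I_{2n}),\qquad M_0=\begin{pmatrix}0&-\nu\\ 1/\nu&0\end{pmatrix},\qquad J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}.\tag{13}$$

*Then $\dot y=M\nabla\Lambda(y)$ carries $g$ for some smooth $\Lambda$ on $\mathbb R^{2+2n}$ whose Hessian lies between two positive multiples of the identity.*

*Proof.* We realize $g$ in a periodically driven system, and then let a two-dimensional clock do the driving.

*A driven system.* Let $\mathcal T$ be the mapping torus of $g$. Give it the suspension flow, with phase $\vartheta\in\mathbb R/2\pi\mathbb Z$ and $\dot\vartheta=1$. Embed $\mathcal T$ in $\mathbb R^n\times\mathbb R/2\pi\mathbb Z$ with $\vartheta$ as the last coordinate, and extend its vector field to $\dot\xi=F(\xi,\vartheta)$. Subtract from $F$ a large multiple of the $\xi$-gradient of the squared distance to the slice of $\mathcal T$ at phase $\vartheta$. This makes $\mathcal T$ normally attracting.

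We next use the cotangent lift, as in [15]. Let $Z=(\xi,\eta)\in\mathbb R^{2n}$. Let $H(Z,\vartheta)$ be compactly supported and equal to $\eta\cdot(F+\Gamma\xi)$ near $\mathcal T\times\{\eta=0\}$. There the equation $\dot Z=-\Gamma Z+J\nabla_ZH$ reads

$$\dot\xi=F,\qquad \dot\eta=-(2\Gamma+D_\xi F^{\mathsf T})\,\eta .$$

It carries $g$ for large $\Gamma$. Put $m=\lceil\Gamma/\delta\rceil$. For small $\delta$, the system

$$\dot Z=-m\delta Z+(J-\delta)\nabla_ZH,\qquad\dot\vartheta=1\tag{14}$$

also carries $g$, and $m>2\sup\|\nabla_Z^2H\|$.

*A clock.* Write $y_0=(\nu r\cos\vartheta,\,r\sin\vartheta)\in\mathbb R^2$, and set

$$\Lambda_0=\tfrac12|y_0|^2+(1+\sin2\vartheta)\,\phi(r),\qquad \phi(1)=\phi'(1)=0 .$$

Under $\dot y_0=M_0\nabla\Lambda_0$, the ellipse $r=1$ is invariant and $\dot\vartheta=1$ on it. Since $\nabla r\cdot M_0\nabla r=-\frac12(1-\nu^{-2})\sin2\vartheta$, its Floquet exponent is $-\frac14(1-\nu^{-2})\phi''(1)$.

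We can take $\phi''(1)$ arbitrarily large while keeping $\nabla^2\Lambda_0\ge\frac12I$. Fix a cutoff $\omega(r)\in[0,1]$, supported in $(1/2,2)$ and equal to 1 near $r=1$. Integrate a narrow nonnegative bump of the desired height twice from $r=1$, and multiply by $\omega$. Then $|\phi|$, $|\phi'|$ and the negative part of $\phi''$ tend to zero with the width of the bump.

*Coupling.* For $y_1\in\mathbb R^{2n}$ and small $h>0$, put $Z=e^{-m\vartheta J}y_1/h$ and

$$\Lambda(y_0,y_1)=\Lambda_0(y_0)+\frac m2|y_1|^2+h^2\omega(r)H(Z,\vartheta).$$

The Hessian of the last term has norm below $m/2$ in the $y_1y_1$ block, and is $O(h)$ in the other blocks. So $\Lambda$ has the required convexity.

Near $r=1$, the equation $\dot y=M\nabla\Lambda$ becomes

$$\dot y_0=M_0\nabla\Lambda_0+O(h^2),\qquad \dot Z=m(1-\dot\vartheta)JZ-m\delta Z+(J-\delta)\nabla_ZH,$$

where the error is measured in $C^1$ in the coordinates $(y_0,Z)$. At $h=0$ the set $r=1$ is invariant, the dynamics on it is (14), and its transverse contraction is as strong as we wish. This system carries $g$, and so does the one with small $h>0$. ∎

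Finite repertoires give rise to maps of the form

$$\bar\alpha(y)=\sum_ix_i(y)\,\alpha^i,\qquad x_i(y)=\frac{\pi_i\,e^{\beta\alpha^i\cdot y}}{\sum_j\pi_j\,e^{\beta\alpha^j\cdot y}},\tag{15}$$

with finitely many points $\alpha^i$, weights $\pi_i>0$, and $\beta>0$.

**Lemma 3.** *Let $\Lambda$ be smooth, with Hessian between two positive multiples of the identity. On any compact set, $\nabla\Lambda$ is a $C^1$ limit of maps (15).*

*Proof.* The Legendre transform $\Lambda^*$ satisfies Hessian bounds of the same kind. Consider the probability density proportional to $e^{\beta(\alpha\cdot y-\Lambda^*(\alpha))}$. The $y$-derivative of its mean is $\beta$ times its covariance. Substitute $\alpha=\nabla\Lambda(y)+\zeta/\sqrt\beta$ and let $\beta\to\infty$. By Gaussian domination, the mean tends to $\nabla\Lambda$ and $\beta$ times the covariance tends to $\nabla^2\Lambda$, locally uniformly. Finally, for fixed $\beta$, truncate the integrals and replace them by Riemann sums. ∎

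## IV. Embedding the model flow in the auction

We now prove Theorem 3. First we find a basis in which $B$ contains the matrix (13) and all remaining directions are contracting. Matrices of $B$ have rows indexed by the first argument.

*Good subspaces.* Call a finite-dimensional space *good* if $-B$ has positive determinant on it. Let $X_k$ be the space of zero-sum vectors supported on $\{1,\dots,k\}$.

Each $X_k$ is good. Indeed, the matrix $C$ of $-B$ on $\mathbb R^k$ is lower triangular with unit diagonal. The vector $\mathbf h=C^{-1}\mathbf 1$ has entries $\prod_{j<i}(1+a_j)$, which are positive because $1+a_j=T_j/R_{j+1}$. Thus $B(X_k,\mathbf h)=0$ and $-B(\mathbf h,\mathbf h)=\sum_ih_i>0$. The claim follows from the block triangular decomposition $\mathbb R^k=X_k\oplus\mathbb R\mathbf h$.

Let $\hat X_K$ be the span of the differences between $\mathbf p^*$ and the pure bids $1,\dots,K$. It contains $X_K$ with codimension one. It too is good for large $K$. To see this, append to the standard basis of $\mathbb R^K$ the normalized tail of $\mathbf p^*$. Since $a_j\le0$ in the tail, $C$ stays triangular with positive diagonal and $\mathbf h$ stays positive.

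*The clock plane.* Let $k\ge2$ be the largest index such that $B(\mathbf u,\mathbf u)\le0$ on $X_k$. It exists by invadability. Choose $\mathbf w\in X_{k+1}\setminus X_k$ with $B(\mathbf w,X_k)=0$. Goodness gives $B(\mathbf w,\mathbf w)<0$.

For $\mathbf u^1$ in a nonempty open subset of $X_k$, the plane $\Pi=\operatorname{span}(\mathbf u^1,\mathbf w)$ contains a vector with $B(\mathbf u,\mathbf u)>0$. Choose a generic basis $\mathbf u^1,\dots,\mathbf u^{k-1}$ of $X_k$ with $\mathbf u^1$ in this set. The leading principal minors of $-B$ in this basis are nonzero, since this is true in a basis adapted to $X_2\subset\dots\subset X_k$. They are nonnegative, since the symmetric part is positive semidefinite. Hence all the spaces $\operatorname{span}(\mathbf u^1,\dots,\mathbf u^i,\mathbf w)$ are good.

In particular, $B$ has positive determinant and indefinite symmetric part on $\Pi$. In a suitably ordered and scaled basis of null vectors, its matrix is $M_0$ for some $\nu>1$.

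*The oscillators.* For zero-sum vectors,

$$B(\mathbf u,\mathbf w)=-\sum_{j\le i}u_iw_j+\sum_j(1+a_j)\,w_jU_{j+1}.\tag{16}$$

When $\mathbf w=\mathbf u$, the first term equals $-\frac12\|\mathbf u\|_2^2$. For vectors supported beyond $K_1$, the second term is at most $\|\mathbf u\|_2\|\mathbf w\|_2\sum_{j>K_1}T_j\sqrt j$ in absolute value. Choose $K_1>k+1$ so large that $B$ is negative definite on such vectors. Note also that if two zero-sum vectors are supported in disjoint intervals, then $B$ vanishes on them in both orders.

On a block of $b$ consecutive numbers, take the vectors $\cos(2\pi j/b)$ and $\sin(2\pi j/b)$. Summing a geometric series shows that on this pair the first term of (16) has the matrix

$$\frac b{4\delta}\begin{pmatrix}-\delta&1\\-1&-\delta\end{pmatrix},\qquad\delta=\tan\frac\pi b .$$

Choose $b$ large enough for Lemma 2. Take $n$ disjoint blocks far beyond $K_1$, and let $O$ be the span of the corresponding $2n$ vectors. After normalization, the matrix $M'$ of $B$ on $\Pi\oplus O$ is as close to $M$ as we wish. So $\dot y=M'\nabla\Lambda$ carries $g$.

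*The remaining directions.* Increase $K$ until it lies beyond all the blocks. Let $X^{\rm tail}\supset O$ be the space of zero-sum vectors on $\{K_1+1,\dots,K\}$. The facts above give a chain of good spaces, each of codimension one in the next:

$$\Pi\oplus O\subset\dots\subset\Pi\oplus X^{\rm tail}\subset\dots\subset X_{K_1}\oplus X^{\rm tail}\subset X_K\subset\hat X_K .$$

At each step, add a basis vector $\mathbf w$ such that $B(\mathbf w,\cdot)$ vanishes on the preceding space. Then $B(\mathbf w,\mathbf w)<0$. In the resulting basis of $\hat X_K$, the form $B$ has the matrix

$$\hat M=\begin{pmatrix}M'&*\\0&M''\end{pmatrix},$$

where $M''$ is triangular with negative diagonal. Rescaling the new vectors makes this diagonal as negative as we wish.

Extend $\Lambda$ by adding half the squared norm of the new coordinates. Under $\dot y=\hat M\nabla\Lambda$, those coordinates obey the linear equation with matrix $M''$. Hence this system carries $g$. By Lemma 3, so does $\dot y=\hat M\bar\alpha(y)$ for some map (15). The points $\alpha^i$ span the space affinely, since the derivative of $\bar\alpha$ is close to $\nabla^2\Lambda$.

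*The repertoire.* Let $\mathsf U:\mathbb R^K\to\hat X_K$ be the linear map given by our basis. For small $\sigma>0$, define

$$\mathbf q^i=\mathbf p^*+\frac\sigma\lambda\mathsf U\alpha^i,\qquad G_\sigma(\alpha)=\frac{1+\lambda}\sigma\,\mathsf U^{\mathsf T}\mathbf c\Big(\mathbf p^*+\frac\sigma\lambda\mathsf U\alpha\Big).\tag{17}$$

Every vector of $\hat X_K$ is bounded entrywise by a multiple of $\mathbf p^*$. So for small $\sigma$ the $\mathbf q^i$ are probability distributions within $\epsilon/2$ of $\mathbf p^*$. The second derivatives of $c_k$ are bounded in the $\ell^1$ norm, uniformly in $k$. Hence $G_\sigma(\alpha)\to\hat M\alpha$ in $C^1$ on compact sets as $\sigma\to0$. Fix $\sigma$ so small that

$$\dot y=G_\sigma(\bar\alpha(y))\tag{18}$$

carries $g$.

The strategy $\mathbf p^*$ and the pure bids $1,\dots,K$ are also of the form (17). Add the corresponding points to (15), with weights so small that (18) still carries $g$ and its invariant manifold stays within $\epsilon$ of $\mathbf p^*$.

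We finish with the representation of replicator orbits as exponential families [16]. From (15) and (17),

$$\frac d{dt}\ln x_i(y)=\beta(\alpha^i-\bar\alpha)\cdot\dot y,\qquad (\mathbf q^i-\mathbf p)\cdot\mathbf c=\frac{\sigma^2}{\lambda(1+\lambda)}(\alpha^i-\bar\alpha)\cdot G_\sigma(\bar\alpha).$$

So $y\mapsto\mathbf x(y)$ takes solutions of (18) to solutions of (3), up to a constant rescaling of time. The derivative of $\bar\alpha$ is a positive definite covariance matrix times $\beta$. Therefore $y\mapsto\mathbf p$ is an embedding.

Fix a point $y^0$ on the invariant manifold, and vary the weights $\pi_i$ slightly. The compositions $\mathbf x(y^0)$ fill an open subset of the simplex. By persistence, each of the corresponding systems (18) carries $g$, and $y^0$ lies in the basin of its invariant manifold. This proves Theorem 3. ∎

## V. Oscillations of macroscopic size

*The continuum limit.* Put $L=\ln(1+\lambda)$ and $s_k=L-\ell_k$. On any bounded range $s_k\le s_0$, equation (2) gives

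$$s_{k+1}-s_k=(1+o(1))\,Le^{s_k}/\lambda\qquad(\lambda\to\infty).$$

Let $\psi_1,\dots,\psi_d$ be continuous and linearly independent, with support in $[0,s_0]$ and $\int\psi_ie^{-s}ds=0$. Set $u_k^i=\psi_i(s_k)$. On the range $s_k\le s_0$, subtract a constant of size $o(1)$ so that each $\mathbf u^i$ has zero sum.

Take $\mathbf f=\boldsymbol\ell+\sum_i\alpha_i\mathbf u^i$ with $\alpha$ bounded. This is nonnegative for large $\lambda$. Write $\psi=\sum_i\alpha_i\psi_i$. On the range $s_k\le s_0$ we have $f_ke^{-f_k}=(1+o(1))(s_{k+1}-s_k)e^{-\psi(s_k)}$. Riemann sums therefore give $\lambda c_k=\Omega_\alpha(s_k)+o(1)$, where

$$\Omega_\alpha(s)=\exp\Big[-\psi(s)+\int_0^s(1-e^{-\psi})\Big].$$

Consequently

$$L\,\mathbf u^i\cdot\mathbf c\ \longrightarrow\ G_i(\alpha)=\int_0^{s_0}\psi_i\,(\Omega_\alpha-1)\,e^{-s}ds .\tag{19}$$

The same Riemann sums apply to the $\alpha$-derivatives, so the convergence is in $C^1$ on compact sets.

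*Prescribing the linear part.* We have $G(0)=0$ and $\partial_jG_i(0)=-\langle\psi_i,\mathsf S\psi_j\rangle$. Here the inner product is that of $L^2(e^{-s}ds)$, and $\mathsf S\psi=\psi-\int_0^s\psi$.

The bounded operator $\mathsf S$ shifts the orthonormal Laguerre polynomials: $\mathsf S\mathcal L_j=\mathcal L_{j+1}$. This is a form of a classical fact about Cesàro operators [17]. Let $M$ be a matrix (13) given by Lemma 2, of size $d$. The functions

$$\psi_j=\mathcal L_{3j}-\sum_iM_{ji}\,\mathcal L_{3i+1},\qquad j=1,\dots,d,$$

are linearly independent, have mean zero, and satisfy $-\langle\psi_i,\mathsf S\psi_j\rangle=M_{ij}$. Approximate them in $L^2$ by continuous, compactly supported functions of mean zero. Then $DG(0)$ is as close to $M$ as we wish.

By Lemmas 2 and 3, the system $\dot y=\sigma^{-1}G(\sigma\bar\alpha(y))$ carries $g$ for some small $\sigma$ and some map (15) with $0$ among its points. None of these choices depends on $\lambda$. Define the repertoire by (17), with $\mathsf U\alpha=\sum_i\alpha_i\mathbf u^i$. By (19) and the last two paragraphs of Section IV, it reproduces $g$ within $\mathcal U$ for all large $\lambda$.

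*The amplitude.* The limiting invariant manifold is compact and has no rest points. So $|G|$ is bounded below near it. By (19), so is $\int_0^{s_0}|\Omega_\alpha-1|e^{-s}ds$. This integral is the uniform limit of $\sum_{s_k\le s_0}|w_k-w_k^*|$, which gives the constant $\delta_0$.

*Finite item value.* The strategies differ only at bids $k=O(\lambda/L)$. Multiplying the payoffs by $1-k/V$ therefore changes the left side of (19) by $O(\lambda/(LV))$ in $C^1$. Persistence absorbs this change when $C$ is large.

*Fixed number of players.* With $N=\lambda$ players, inclusion–exclusion gives

$$c_k=\sum_{I\subset\{1,\dots,k-1\}}(-1)^{|I|}\frac{(N-1)!}{(N-1-|I|)!}\Big(\prod_{j\in I}p_j\Big)\Big(1-p_k-\sum_{j\in I}p_j\Big)^{N-1-|I|}.$$

The corresponding term in the expansion of (1) is $(-1)^{|I|}e^{-f_k}\prod_{j\in I}f_je^{-f_j}$.

Let $s_k\le s_0$. For fixed $|I|=r$, the ratio of the two terms tends to 1 uniformly in $C^1$, because all $f_j=L+O(1)$ on this range. For arbitrary $r$, the fixed-$N$ term and its $\alpha$-derivatives are at most $C_1(r+1)e^r$ times the absolute value of the Poisson term. This follows from $1-x\le e^{-x}$. Finally, the absolute values of the Poisson terms with $|I|=r$ sum to at most $C_1^{r+1}/(\lambda\,r!)$.

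By dominated convergence, $\lambda c_k$ has the same $C^1$ limit as before, and the rest of the argument is unchanged. This proves Theorem 4. ∎
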